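# CRITICAL RADIUS OF THE ROLLING-BALL FRONTIER ESTIMATOR, AND A NEW BOUND FOR PERCOLATION OF DISCS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We ask how small a ball can be rolled around a point cloud without falling into it. For a Poisson cloud with continuous, positive intensity on a Lipschitz domain with connected exterior, we show that there is a sharp threshold, determined by percolation of the vacant set of the Boolean model. When the radius is a fixed multiple, greater than 1, of its threshold value, the locus of the ball's centre estimates the frontier at the rate that is optimal for Lipschitz frontiers, both pointwise and in volume. When the multiple is less than 1 the estimator is inconsistent. In the plane the threshold is given by the critical intensity of Gilbert's disc model. Our main result is that, for discs of unit radius, this intensity is less than 3/5. Thus the critical mean degree is less than 7.54. The best earlier proved bounds known to us exceed 10.5, and simulation gives 4.51. The proof counts taut belts threaded through the cloud, and needs no computer assistance.

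*MSC:* primary 60K35; secondary 62G05, 60D05

*Keywords:* Boolean model; Continuum percolation; Critical intensity; Frontier; Random geometric graph; Shortest path

## 1. Introduction

The rolling-ball method of Hall, Park and Turlach [14] estimates the frontier of a point cloud from the positions that a ball takes up as it travels around the outside of the cloud. Their theorems concern a fixed radius. They also remark that, if the cloud has intensity $\nu$ in $\mathbb R^d$ and the radius is of size $\nu^{-1/d}$, then the locus of the ball's centre converges at rate $\nu^{-1/d}$, the best possible for Lipschitz frontiers. However, a ball of that size is comparable with the gaps between points, and might slip through them. In this paper we ask how small it can be.

The answer depends on the constant in front of $\nu^{-1/d}$. There is a number $t_d$, the critical intensity for vacant percolation, with the following property. If the intensity $\Lambda$ and radius $r$ are such that $\Lambda r^d$ has a limit exceeding $t_d$ all along the frontier, then the rate $\nu^{-1/d}$ is attained. If the limit is less than $t_d$ at any point of the frontier, then the ball enters the cloud and the estimator is inconsistent. These statements follow fairly directly from the sharpness theorem of Duminil-Copin, Raoufi and Tassion [10].

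To name a radius that is provably safe we need an upper bound for $t_d$, and this is the harder part of the question. In the plane, $t_2$ is the critical intensity of the disc model of Gilbert [12]. Hall [13] proved in 1985 that $0.174<t_2<0.843$, or in terms of mean degree, that $2.18<4\pi t_2<10.59$. Philips, Panwar and Tantawi [21] give the upper bound 10.526, and we know of no smaller one that has been proved. Monte Carlo methods place $4\pi t_2$ close to 4.512; see Balister, Bollobás and Walters [5] for a confidence interval, and Mertens and Moore [19]. We shall prove that

$$t_2<3/5,\qquad\text{and hence}\qquad 4\pi t_2<7.54 .$$

This removes about half the gap between the upper bound and the simulated value.

Hall's upper bound comes from a comparison with lattice percolation. Ours is a contour argument of Peierls' type, carried out in the continuum. Figuratively, we lay a broad belt along the route of the ball and pull it tight, so that data points act as pulleys. The expected number of such belts is bounded by a geometric series with an elementary ratio. The nearest related calculation that we know is by Balister, Bollobás and Sarkar [4], who find the frequency of vacant crossings of a strip when the mean degree is large.

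Related work on support estimation includes that of Devroye and Wise [9], Cuevas and Rodríguez-Casal [8] and Biau, Cadre and Pelletier [6] on unions of balls, and that of Arias-Castro, Pateiro-López and Rodríguez-Casal [3] on $r$-convex hulls. Those estimators take account of every empty ball, whether or not it can be reached from outside, and so they require $\nu r^d\to\infty$. Optimal rates are discussed by Korostelev and Tsybakov [16]. Percolation thresholds were brought into the theory of single-linkage clustering by Hartigan [15] and Penrose [20].

Section 2 defines the estimator and explains the belt argument, and Section 3 discusses computation and choice of radius. Results are stated in Section 4 and proved in the appendix.

## 2. Methodology

### 2.1. The trajectory estimator

Let $\mathcal X=\{\xi_1,\xi_2,\ldots\}$ be a finite point cloud in $\mathbb R^d$, where $d\geqslant2$, drawn from a set $\mathcal S$ with frontier $\mathcal F$. Call a position *vacant* if its distance from every $\xi_i$ exceeds $r$. The positions that the centre of the ball can reach from far away form the unbounded component, $\mathcal A$ say, of the vacant set. We define

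$$\widehat{\mathcal S}=\mathbb R^d\setminus\mathcal A,\qquad \widehat{\mathcal F}=\partial\widehat{\mathcal S}.$$

Thus $\widehat{\mathcal F}$ is the locus of the centre when the ball, brought in from outside, rests against the cloud.

The set $\widehat{\mathcal S}$ is the union of the balls of radius $r$ centred at the data, with its holes filled. Filling the holes matters. Under the assumptions of Section 4, the unfilled union misses an expected volume of at least a constant multiple of $\exp(-C\nu r^d)$, and if $\nu r^d\geqslant1$ it overshoots by at least a constant multiple of $\min(r,1)$. Its expected error is therefore never of smaller order than $(\nu^{-1}\log\nu)^{1/d}$. We shall see that $\widehat{\mathcal S}$ avoids the logarithm.

### 2.2. The critical intensity

Centre closed unit balls at the points of a homogeneous Poisson process of intensity $t$ in $\mathbb R^d$. Components of their union are called *clusters*. Let $\psi(t)$ be the probability that the origin lies in an unbounded vacant component, and put $t_d=\sup\{t:\psi(t)>0\}$. We shall use the following known results, in which $C$ depends on $t$ and $d$.

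(F1) We have $0<t_d<\infty$. If $t>t_d$, the probability that a vacant path leads from the origin to distance $u$ is at most $Ce^{-u/C}$; see [10].

(F2) When $d=2$, unbounded clusters exist almost surely if $t>t_2$. If $t<t_2$, the probability that a cluster of diameter greater than $u$ meets the unit disc is at most $Ce^{-u/C}$; see [22,18,10].

(F3) When $d=2$ and $t=t_2$ we have $\psi(t)=0$. The probability of a vacant lengthwise crossing of a rectangle of fixed shape is then bounded away from 0 as its size diverges; see [2,1].

### 2.3. Belts and pulleys

Take $d=2$ and $r=1$. The ball cannot pass between two points whose distance apart is at most 2, so we may regard the segment joining them as a wall. Walls in different clusters turn out to be more than $\sqrt3$ apart. There is consequently room between them for a belt of half-width $\rho=\sqrt3/2$.

When the belt is tight, its centre line consists alternately of arcs of radius $\rho$ around data points, which we call *pulleys*, and straight segments. Suppose it turns through an angle $\theta$ at one pulley and then runs straight for a distance $s$ to the next. The intensity of the next pulley, on a given side, is $ts\,ds\,d\theta$. The probability that this stretch of belt is empty is $e^{-\mu(\rho\theta+s)}$, where $\mu=2\rho t=\sqrt3\,t$. We shall see that $\theta\leqslant\pi$, and that $s>1$ when the two pulleys are on opposite sides. The weight of one step is therefore

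$$q(t)=t\int_0^\pi e^{-\mu\rho\theta}\,d\theta\,\Bigl(\int_0^\infty+\int_1^\infty\Bigr)se^{-\mu s}\,ds, \tag{2.1}$$

that is,

$$q(t)=\frac{2}{9t^2}\bigl(1-e^{-3\pi t/2}\bigr)\bigl\{1+(1+\sqrt3\,t)e^{-\sqrt3\,t}\bigr\}. \tag{2.2}$$

If $q(t)<1$ then long empty belts should be exponentially rare.

To turn this into a proof we must ensure that the belt never overlaps itself, and never uses a pulley twice. That is the reason for taking its width to be $\sqrt3$. A belt as wide as the ball would formally give the bound $1/2$, but it can overlap itself, and we do not claim that value.

## 3. Algorithm

### 3.1. Computing the trajectory

In the plane, first group the data into clusters by joining points at distance at most $2r$. Place the ball directly below the lowest point of a cluster, pivot it about that point until it meets another, and continue until it returns to its starting position. Its centre traces the outer boundary of the cluster. The curves not enclosed by other curves make up $\widehat{\mathcal F}$.

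If stray points may occur outside $\mathcal S$, we suggest retaining only the curve that encloses the greatest area. We write $\widetilde{\mathcal S}$ for the corresponding component of $\widehat{\mathcal S}$.

### 3.2. Choosing the radius

Let $\Lambda_0$ be the least intensity along the frontier. Theorems 4.1 and 4.3 show that, in the plane,

$$r=(0.6/\Lambda_0)^{1/2} \tag{3.1}$$

is large enough. Since $\widehat{\mathcal S}$ increases with $r$, the pointwise and volume errors remain $\mathrm O_p(\nu^{-1/2})$ if $\Lambda_0$ is replaced by an estimator satisfying $\widehat\Lambda_0/\Lambda_0\to1$ in probability. Table 1 compares the constants.

Table 1. The planar threshold on three scales.

| Source | Intensity $t$ | Mean degree $4\pi t$ | Radius $r\Lambda_0^{1/2}$ |
|---|---|---|---|
| Lower bound [13] | 0.174 | 2.18 | 0.417 |
| Simulation [19] | 0.359 | 4.51 | 0.599 |
| **Upper bound, Theorem 4.3** | **0.600** | **7.54** | **0.775** |
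| Upper bound [13] | 0.843 | 10.59 | 0.918 |

## 4. Theoretical properties

Let $\mathcal X$ be Poisson with intensity $\nu\lambda$, where $\lambda$ is fixed and $\nu\to\infty$. Except in Theorem 4.4, $\lambda$ vanishes outside $\mathcal S$. We assume that:

> $\mathcal S$ is the closure of a bounded, connected open set, and has connected complement; near each point of $\mathcal F$ it is, in suitable Cartesian coordinates, the region below the graph of a Lipschitz function; $\lambda$ is continuous and positive on $\mathcal S$; and $\nu r^d\to c$, where $0<c<\infty$. (4.1)

Put $\lambda_0=\min_{\mathcal F}\lambda$, and let $h(x)$ be the distance from $x$ to $\mathcal F$. Cover $\mathcal F$ by finitely many of these coordinate systems, and use them to define a 'vertical' direction at points near $\mathcal F$. There are then constants $\delta_0>0$ and $K\geqslant1$ with the following property. If $h(x)\leqslant\delta_0$, and $x_s$ is reached by moving a distance $s\leqslant K\delta_0$ from $x$ vertically away from $\mathcal F$, then

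$$h(x_s)\geqslant\{h(x)+s\}/K. \tag{4.2}$$

We measure error in three ways. Let $V$ be the volume of the symmetric difference $\widehat{\mathcal S}\,\triangle\,\mathcal S$, and $H$ the Hausdorff distance between $\widehat{\mathcal F}$ and $\mathcal F$. For $P\in\mathcal F$, let $D(P)$ be the supremum of $|x-P|$ over points $x\in\widehat{\mathcal S}\,\triangle\,\mathcal S$ on the vertical segment of half-length $\delta_0$ centred at $P$, or 0 if there are none. (We use the furthest such point because the trajectory may cross the segment many times.)

THEOREM 4.1. – *Assume* (4.1), *and that $c\lambda_0>t_d$. Then $E(V)=\mathrm O(\nu^{-1/d})$, and $D(P)=\mathrm O_p(\nu^{-1/d})$ for each $P\in\mathcal F$. Moreover, for some $C>1$ and with probability tending to* 1,

$$C^{-1}\nu^{-1/d}\log\nu\leqslant H\leqslant C\nu^{-1/d}\log\nu .$$

Only the intensity at the frontier enters the condition. The cloud may be much sparser inside, because the ball cannot get there. Our next result shows that the constant $t_d$ cannot be reduced.

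THEOREM 4.2. – *Assume* (4.1).

(a) *If $c\lambda(P)<t_d$ at a point $P\in\mathcal F$, then none of $D(P)$, $V$ and $H$ converges to* 0 *in probability.*

(b) *If $d=2$, $\lambda$ is constant on $\mathcal S$ and $\nu\lambda r^2=t_2$, then $E(V)\to0$, but $H$ does not converge to* 0 *in probability.*

We do not treat the critical case when $d\geqslant3$. The next theorem is our main result.

THEOREM 4.3. – *Let $q$ be given by* (2.2). *If $q(t)<1$, then unit discs centred at the points of a planar Poisson process of intensity $t$ have an unbounded cluster with positive probability. In particular, $t_2<3/5$.*

Finally we allow background noise. A single distant outlier is enough to spoil a convex hull, but a small ball travels around it.

THEOREM 4.4. – *Assume* (4.1) *with $d=2$, but suppose that outside $\mathcal S$ the function $\lambda$ is measurable, has bounded support and does not exceed $\lambda_1$. If $c\lambda_1<t_2<c\lambda_0$, then the errors of $\widetilde{\mathcal S}$ satisfy $E(V)=\mathrm O(\nu^{-1/2})$ and $D(P)=\mathrm O_p(\nu^{-1/2})$ for each $P\in\mathcal F$.*

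A suitable radius therefore exists whenever $\lambda_1<\lambda_0$. By Theorem 4.3 and Hall's lower bound, the explicit choice (3.1) is suitable whenever $\lambda_0\geqslant3.5\lambda_1$.

## Appendix A

Throughout, $C$ denotes a positive constant whose value may change, and $B(z,u)$ is the closed ball with centre $z$ and radius $u$. Section A.3 does not depend on the other sections.

### A.1. Proof of Theorem 4.1

We begin outside $\mathcal S$. The complement of $\mathcal S$ is open and connected. Hence the set $\{x\notin\mathcal S:h(x)\geqslant\delta_0\}$ is contained in a connected, unbounded set at positive distance from $\mathcal S$, and so lies in $\mathcal A$ when $r$ is small. By (4.2), any exterior point with $h(x)>Kr$ can be moved into that set through vacant positions. Therefore

$$\{x\notin\mathcal S:h(x)>Kr\}\subseteq\mathcal A. \tag{A.1}$$

Next we show that, for large $\nu$ and all $z\in\mathcal S$,

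$$\Pr\{\mathcal A\cap B(z,r)\neq\emptyset\}\leqslant C\exp\{-h(z)/(Cr)\}. \tag{A.2}$$

The bound in (F1) holds also for paths starting anywhere in $B(0,1)$. Indeed, by the Harris–FKG inequality [17], existence of such a path is positively correlated with absence of points from $B(0,2)$, and the two events together give a vacant path from the origin.

Choose $t\in(t_d,c\lambda_0)$ and $\delta>0$ such that, for large $\nu$, we have $\nu r^d\lambda\geqslant t$ at all points of $\mathcal S$ with $h\leqslant2\delta$. Suppose $3r\leqslant h(z)\leqslant\delta$. The event in (A.2) implies that a vacant path leads from $B(z,r)$ to distance $h(z)-r$ from $z$. The latter event is decreasing, and depends only on points in $B(z,h(z))$. Comparison with a process of intensity $tr^{-d}$ gives (A.2).

The case $h(z)<3r$ is trivial. If $h(z)>\delta$, then $\mathcal A$ can reach $B(z,r)$ only by meeting $\{x\in\mathcal S:h(x)=\delta/2\}$. That set is covered by $\mathrm O(r^{-d})$ balls of radius $r$ centred in it, so the probability is at most $Cr^{-d}e^{-1/(Cr)}$. Since $h$ is bounded on $\mathcal S$, (A.2) follows on increasing $C$.

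The set $\{h\leqslant u\}$ has volume $\mathrm O(u)$ for bounded $u$. Integrating (A.2) over $\mathcal S$, and using (A.1), we obtain $E(V)=\mathrm O(r)$. Summing (A.2) over points spaced $r$ apart below $P$, and using (4.2) and (A.1), we obtain $\Pr\{D(P)>ur\}\leqslant Ce^{-u/C}$.

Covering by $\mathrm O(r^{-d})$ balls shows likewise that, for large $C$ and with probability tending to 1,

$$\widehat{\mathcal S}\,\triangle\,\mathcal S\subseteq\{h\leqslant Cr\log\nu\}. \tag{A.3}$$

On this event $\widehat{\mathcal F}$ lies within $Cr\log\nu$ of $\mathcal F$. Also, each vertical segment of half-length $2KCr\log\nu$ centred on $\mathcal F$ has one end in $\widehat{\mathcal S}$ and the other outside, and so meets $\widehat{\mathcal F}$. This proves the upper bound for $H$.

For the lower bound, choose at least $C^{-1}(r\log\nu)^{1-d}$ points of $\mathcal F$ at mutual distances exceeding $3r\log\nu$. Centre at each a vertical segment of half-length $\varepsilon r\log\nu$, where $0<\varepsilon<1$. For large $\nu$ the closed $r$-neighbourhoods of these segments are disjoint, and each is empty with probability at least $\nu^{-C\varepsilon}$. If $\varepsilon$ is small then, with probability tending to 1, at least one is empty. By (A.1) the corresponding segment lies in $\mathcal A$. Continuing downwards from its lower end we meet $\widehat{\mathcal F}$, by (A.3), at a point where $h\geqslant\varepsilon r(\log\nu)/K$. This completes the proof.

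### A.2. Proof of Theorem 4.2

For part (a), choose $t\in(c\lambda(P),t_d)$ and a small $R>0$ such that $\nu r^d\lambda\leqslant t$ on $B(P,3R)$ for large $\nu$. By (4.2) there is $\varepsilon\in(0,R)$ such that, for each $x\in B(P,\varepsilon)$, the sphere $\partial B(x,R)$ has a cap of fixed angular size lying at distance at least $\varepsilon$ from $\mathcal S$. By (A.1) the cap lies in $\mathcal A$ for large $\nu$.

A fixed number $m$ of rotated copies of the cap cover the sphere. By isotropy, for a homogeneous process of intensity $tr^{-d}$ the point $x$ is joined to the cap by a vacant path in $B(x,R)$ with probability at least $\psi(t)/m$. Thinning the process preserves such paths, and so

$$\Pr(x\notin\widehat{\mathcal S})\geqslant\psi(t)/m>0\qquad\text{for all }x\in B(P,\varepsilon).$$

Taking $x$ to be a fixed point vertically below $P$ gives the assertion about $D(P)$. Integrating over $x\in\mathcal S\cap B(P,\varepsilon)$ shows that the bounded variable $V$ has mean bounded away from 0. Finally, fix an interior point $x$ in $B(P,\varepsilon)$. With probability tending to 1 there is a data point within $h(x)/2$ of $x$. If also $x\in\mathcal A$, then the segment joining the two meets $\widehat{\mathcal F}$, and $H\geqslant h(x)/2$.

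For part (b), an interior point $x$ can belong to $\mathcal A$ only if a vacant path leads from it to distance $h(x)/2$. The probability of this tends to $\psi(t_2)=0$. Dominated convergence and (A.1) give $E(V)\to0$.

Now fix a thin vertical rectangle that straddles $\mathcal F$, with both its short sides at positive distance from $\mathcal F$. By (F3), thinning and (A.1), the set $\mathcal A$ reaches the inner short side with probability bounded away from 0. With probability tending to 1, every point of that side is within any prescribed distance of a data point. The assertion about $H$ follows as in part (a).

### A.3. Proof of Theorem 4.3

*Step 1: Reduction to a finite problem.* Suppose $q(t)<1$. Take integers $n\geqslant2$ and $m>n+4$, and put $Q=[-m,m]^2$. We call the points $(0,0),(1,0),\ldots,(n,0)$ the *row*, and the integer points of $\partial Q$ the *frame*. Let $\mathcal Y$ consist of the row, the frame and the Poisson points in $Q$. Join two points of $\mathcal Y$ by an edge if their distance apart is at most 2, and let $\mathcal E$ be the event that the row is not connected to the frame. We shall prove that

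$$\Pr(\mathcal E)\leqslant Ce^{-\varepsilon n}, \tag{A.4}$$

where $C$ and $\varepsilon>0$ depend only on $t$.

Given (A.4), fix $n$ so that its right-hand side is less than $\frac12$. With probability at least $\frac12$, the row is connected to the frame for infinitely many $m$. Only finitely many Poisson points lie within distance 2 of the row, and so one of them then belongs to an unbounded cluster. By (F2), $t_2\leqslant t$.

At $t=3/5$ the last two factors in (2.2) are less than $0.9409$ and $1.7214$, respectively. Their product is less than $1.6197$, whereas $9t^2/2=1.62$. Thus $q(3/5)<1$, and continuity of $q$ gives $t_2<3/5$.

In Steps 2–4 we assume that $\mathcal E$ occurs.

*Step 2: Two connected walls.* Take a Euclidean minimal spanning tree of $\mathcal Y$. Add its edges to the graph one at a time, omitting any edge that would connect the row to the frame. The resulting graph has exactly two components, since a tree edge leaving a third component would not have been omitted. Let $W_0$ and $W_1$ be the unions of the edges, viewed as closed segments, in the components containing the row and the frame respectively. Put $W=W_0\cup W_1$. Both $W_0$ and $W_1$ are connected, $\partial Q\subseteq W_1$, and $\mathcal Y\subseteq W$. We claim that

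$$\operatorname{dist}(W_0,W_1)>\sqrt3=2\rho. \tag{A.5}$$

Let $ab$ be an edge of one component and $w$ a vertex of the other. Then

$$\min(|w-a|,|w-b|)>2,\qquad\max(|w-a|,|w-b|)\geqslant|a-b|. \tag{A.6}$$

The first inequality holds because $w$ is not joined to $a$ or $b$. It implies the second if $|a-b|\leqslant2$. Otherwise $ab$ is a tree edge, and if the second inequality failed we could shorten the tree by exchanging $ab$ for $wa$ or $wb$.

Suppose without loss of generality that $|w-b|\geqslant|a-b|$. For $x=(1-u)a+ub$, where $0\leqslant u\leqslant1$,

$$\begin{aligned}|w-x|^2&=(1-u)|w-a|^2+u|w-b|^2-u(1-u)|a-b|^2\\&\geqslant(1-u)|w-a|^2+u^2|w-b|^2>4(1-u+u^2)\geqslant3.\end{aligned}$$

Edges of different components cannot cross. If they did, their ends would form a convex quadrilateral with an angle of at least $\pi/2$ at some vertex $w$, and the diagonal opposite $w$ would violate (A.6). The distance between two disjoint segments in the plane is attained at an end of one of them, and (A.5) follows.

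*Step 3: A belt that does not overlap itself.* Put

$$\Omega=\{x\in Q:\operatorname{dist}(x,W)\geqslant\rho\}.$$

Consider closed curves in $\Omega$ with nonzero winding number about $W_0$. By (A.5) there is such a curve of finite length: take the outer boundary of the union of those squares of a fine grid that meet the closed $\rho$-neighbourhood of $W_0$. Since $\Omega$ is compact there is a shortest such curve, $\gamma$ say, with length $|\gamma|$. It is simple, since at a double point it would split into two shorter loops, one having nonzero winding number. Thus $W_0$ lies inside $\gamma$, and $W_1$ outside.

Locally, $\gamma$ is a shortest path for the centre of a disc of radius $\rho$ moving among finitely many segments. It therefore consists of finitely many straight pieces and arcs of radius $\rho$ centred at ends of those segments; see for example Chew [7]. It has no corners. Indeed, if the $\rho$-neighbourhood of an edge touches $\gamma$ at $x$ then it subtends an angle $\pi$ there, so an angle smaller than $\pi$ would be free of obstacles and could be cut. The centres of the arcs are the pulleys. They belong to $\mathc al Y$, and we define the belt to be the open $\rho$-neighbourhood of $\gamma$. The belt lies in $Q$ and does not meet $W$.

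We claim that each point of the belt has a unique nearest point on $\gamma$. Suppose instead that a point $o$ has distinct nearest points $x$ and $y$, at distance $\tau<\rho$. The broken line $xoy$ lies in the belt, and meets $\gamma$ only at its ends. Together with the two parts of $\gamma$ between $x$ and $y$ it forms two Jordan curves. Their winding numbers about the connected set $W_0$ belong to $\{0,\pm1\}$ and add to $\pm1$, so one of them is 0. Let $J$ be the closed region bounded by that curve, and $\gamma'$ the part of $\gamma$ in its boundary. Then $J$ misses $W_0$. It also misses $W_1$, which is connected, avoids $\partial J$ and contains $\partial Q$.

Let $z$ be a point of $\gamma'$ furthest from $o$, and put $R=|z-o|$. Since $\gamma$ contains no arc of radius $\tau$, we have $R>\tau$. Hence $z$ is not an end of $\gamma'$, and $J\subseteq B(o,R)$. At $z$ the curve $\gamma'$ touches $\partial B(o,R)$ from inside. The piece of $\gamma'$ following $z$ must therefore be an arc bending towards $o$, with $\rho\leqslant R$. Its pulley $p$ lies on the segment $zo$.

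The half-open segment $(z,p]$ does not meet $\gamma$, because $\operatorname{dist}(p,\gamma)\geqslant\rho$. In particular it contains neither $x$ nor $y$, and so it can meet the broken line only at $o$. It starts on the inner side of $\partial J$, since the other side at $z$ leads out of $B(o,R)$. Therefore $p\in J$. But $p\in W$, and this contradiction proves the claim.

It follows from Federer [11, Theorem 4.8(12)] that a point at distance less than $\rho$ along a normal to $\gamma$ has the foot of that normal as its nearest point. So the open normal segments of half-length $\rho$ are pairwise disjoint, and their union is the belt. Normal coordinates have Jacobian $1-u\kappa$, where $u$ is the signed normal distance and $|\kappa|\leqslant1/\rho$ is the curvature. Integrating over $|u|<\rho$ we deduce that

$$\text{the belt has area }2\rho|\gamma|. \tag{A.7}$$

*Step 4: Properties of the pulleys.* Take the arcs and straight pieces of $\gamma$ to be maximal. A pulley lies on the side of $\gamma$ towards which its arc bends. Pulleys on opposite sides therefore belong to different walls, and are more than 2 apart.

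Two arcs cannot abut, since their centres would either coincide or be on opposite sides at distance $2\rho<2$. Nor is $\gamma$ a single circle of radius $\rho$, since it surrounds the row. Hence arcs and straight pieces alternate. If a straight piece of length $s$ joins arcs whose pulleys are on opposite sides, then $s^2+4\rho^2>4$, that is, $s>1$.

Consider an arc of angle $\theta>0$. The normal segments along it sweep out a sector with vertex at its pulley. Those along the adjoining straight portions sweep out two rectangles, each with a corner at the pulley. Together they fill an angle $\pi+\theta$ there. Disjointness of the normal segments now shows that $\theta\leqslant\pi$, and that no point is the pulley of two arcs.

Since the belt lies in $Q$ and avoids $W$, an angle exceeding $\pi$ cannot occur at a point of the frame, or at an interior point of the row. So every pulley is a Poisson point or one of the two ends of the row.

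*Step 5: Counting belts.* Traverse $\gamma$ anticlockwise, and list its pulleys as $p_1,\ldots,p_k$. They are distinct, and $k\geqslant2$. Put $\sigma_i=1$ or $-1$ according as $p_i$ is on the left or the right. Let $\theta_i$ be the angle of the $i$th arc, and let the following straight piece have length $s_i$ and direction $\phi_i$. With $e(\phi)=(\cos\phi,\sin\phi)$, and with indices taken modulo $k$,

$$\phi_i=\phi_{i-1}+\sigma_i\theta_i\pmod{2\pi},\qquad p_{i+1}=p_i+s_i\,e(\phi_i)+(\sigma_{i+1}-\sigma_i)\rho\,e(\phi_i+\tfrac12\pi).$$

These equations show that the list of pairs $(p_i,\sigma_i)$ determines $\gamma$. For fixed $p_i$ and fixed signs, the map $(s_i,\phi_i)\mapsto p_{i+1}$ is one-to-one, with Jacobian $s_i$. Hence, when $\phi_{i-1}$ is also fixed,

$$dp_{i+1}=s_i\,ds_i\,d\theta_i. \tag{A.8}$$

Call a signed list of distinct points *admissible* if the curve it determines has the following properties: it surrounds the row; its belt lies in $Q$ and satisfies (A.7); $0<\theta_i\leqslant\pi$ for each $i$; and $s_i>1$ whenever $\sigma_{i+1}\neq\sigma_i$. We have shown that on $\mathcal E$ there is an admissible list, made up of Poisson points and ends of the row, whose belt contains no Poisson point.

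Let $M$ be $t$ times Lebesgue measure, plus unit masses at the two ends of the row. The multivariate Mecke formula [17, Chapter 4] and (A.7) give

$$\Pr(\mathcal E)\leqslant\sum_{k\geqslant2}\ \sum_{\sigma_1,\ldots,\sigma_k}\int_{\rm admissible}e^{-\mu|\gamma|}\,M(dp_1)\cdots M(dp_k), \tag{A.9}$$

where $\mu=2\rho t$.

Put $\mu'=\mu-2\varepsilon$, and let $q'$ be the right-hand side of (2.1) with $\mu'$ in place of $\mu$. Choose $\varepsilon>0$ so small that $\mu'>0$ and $q'<1$. Since $\gamma$ surrounds the row, $|\gamma|\geqslant n$ and $|\gamma|\geqslant|p_1|-1$. Also $|\gamma|=\sum_i(\rho\theta_i+s_i)$. Therefore

$$e^{-\mu|\gamma|}\leqslant e^{-\varepsilon n}\,e^{-\varepsilon(|p_1|-1)}\,e^{-\mu's_1}\prod_{i=2}^{k-1}e^{-\mu'(\rho\theta_i+s_i)}.$$

Substitute this bound into (A.9). Fix the set of indices at which an end of the row occurs. That set has at most two elements, so there are at most $k^2$ choices. Of the admissibility conditions, retain only those on $\theta_i$ and $s_i$ for $2\leqslant i\leqslant k-1$.

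Now sum and integrate over $(p_{i+1},\sigma_{i+1})$, successively for $i=k-1,\ldots,2$. At each stage $\phi_{i-1}$ is determined by the earlier pairs. By (A.8), the stage contributes a factor of at most $q'$ if $p_{i+1}$ is a Poisson point. It contributes at most 4 if $p_{i+1}$ is an end of the row. The remaining integrals, over $p_2$ and then $p_1$, are bounded by constants because of the factors $e^{-\mu's_1}$ and $e^{-\varepsilon|p_1|}$. Hence

$$\Pr(\mathcal E)\leqslant Ce^{-\varepsilon n}\sum_{k\geqslant2}k^2(q')^{k},$$

with $C$ not depending on $m$ or $n$. The series converges, which proves (A.4) and the theorem.

### A.4. Proof of Theorem 4.4

The proof of (A.2) used only points inside $\mathcal S$, so that bound remains valid. Fix a small $\delta\in(0,\delta_0)$, and call a cluster *large* if its diameter exceeds $\delta$. Comparing the process outside $\mathcal S$ with a subcritical homogeneous one, we deduce from (F2) that, for $z\notin\mathcal S$,

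$$\Pr\{\text{a large cluster meets }B(z,r)\}\leqslant C\exp[-\min\{h(z),\delta\}/(Cr)]. \tag{A.10}$$

Choose closed, connected sets $\mathcal K_0\subseteq\mathcal S$ and $\mathcal K_1\subseteq\mathbb R^2\setminus\mathcal S$, at positive distance from $\mathcal F$, whose union contains $\{h\geqslant\delta\}$. Let $\mathcal G$ be the event that $\mathcal A$ misses $\mathcal K_0$ and no large cluster meets $\mathcal K_1$. By (A.2) and (A.10), $\mathcal G$ fails with probability at most $Cr^{-2}e^{-1/(Cr)}$. Since $V$ is bounded, we may confine attention to $\mathcal G$.

Each component of $\widehat{\mathcal S}$ is a cluster with its holes filled. On $\mathcal G$, one component contains $\mathcal K_0$. No component of diameter greater than $\delta$ meets $\mathcal K_1$, because $\mathcal K_1$ is connected and unbounded. Every other component therefore has diameter at most $\delta$ or lies in $\{h<\delta\}$, and so has area $\mathrm O(\delta)$. For small $\delta$ it follows that $\widetilde{\mathcal S}$ contains $\mathcal K_0$ and misses $\mathcal K_1$.

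Let $0<h(x)<\delta$, and consider the vertical segment of length $K\delta$ leading from $x$ away from $\mathcal F$. By (4.2) it ends in $\mathcal K_0$ or $\mathcal K_1$. If $x\in\mathcal S\setminus\widetilde{\mathcal S}$ then the segment meets $\mathcal A$, and if $x\in\widetilde{\mathcal S}\setminus\mathcal S$ then it meets a large cluster. Summing (A.2) or (A.10) along the segment gives

$$\Pr(x\in\widetilde{\mathcal S}\,\triangle\,\mathcal S,\ \mathcal G)\leqslant C\exp\{-h(x)/(Cr)\}.$$

Integration yields $E(V)=\mathrm O(r)$. The same sums along the vertical through $P$ give $\Pr\{D(P)>ur,\ \mathcal G\}\leqslant Ce^{-u/C}$, completing the proof.
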